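\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Slow Turnover and the Identification of Dynamic Games\\ with Unknown Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that inertia nearly restores point identification of logit dynamic games when the analyst does not know what players observe about each other. Suppose that shocks are independent across players, each player sees at least its own, and rivals' lagged actions do not enter payoffs. If each unilateral change of action, and all changes together, have probability of order $p$, the data determine the gains from switching up to $O(p\ln(1/p))$, uniformly over payoffs, discount factors, and Markov correlated equilibria. The rate is sharp. In entry games with fixed market characteristics and a fixed discount factor, competitive effects are identified at the same rate under history-dependent signals, non-Markov equilibria, and bounded, geometrically mixing persistent shocks of unknown law. In a symmetric duopoly with independent switching, a zero competitive effect is locally identified at switching rates below $p^*\approx0.187$, and is not at rates between $p^*$ and $1/2$.
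\end{abstract}

\section{Introduction}

This paper asks how much the estimates of a dynamic discrete game can depend on what players know about each other. Let $\phi$ be the conditional choice probabilities, and let
\begin{equation}\label{eq:union}
\Theta_I(\phi)=\bigcup_{S}\Theta_I^{\mathit{MPE}}(\phi,S)
\end{equation}
collect the payoffs for which $\phi$ is a Markov perfect equilibrium outcome under some information structure $S$ in which players see at least their own shocks. Standard estimators keep one term of this union, the one in which players learn nothing about their rivals' shocks \citep{AM07,PSD08}. \citet*{HIK}, henceforth HIK, characterize the whole union through Markov correlated equilibrium.

HIK's characterization is a non-convex program, and it leaves open how large \eqref{eq:union} is. Their intervals for the competitive effects between Starbucks and Dunkin' contain both signs. Their argument for point identification of these effects needs markets in which a rival is certain to be active, which their data do not supply. They also set aside persistent private information and data pooled across equilibria for reasons of tractability.

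We show that a common feature of industry panels answers these questions. Firms rarely change their status: in HIK's data, entry and exit occur at rates of roughly one or two percent a year. We say that turnover is $p$ if the probability that anyone switches is at most $p$, and each unilateral switch has probability at least a fixed fraction of $p$. This is a condition on observables. We maintain logit shocks that are independent across players, and we exclude rivals' lagged actions from payoffs.

Our first result (Theorem~\ref{thm:main}) is that, for small $p$, every Markov correlated equilibrium consistent with the data satisfies
\begin{equation}\label{eq:intro}
\bigl|\,\text{gain from switching}-\text{observed log odds of switching}\,\bigr|\le C\,\widehat\Gamma\,p\ln(1/p),
\end{equation}
where $\widehat\Gamma$ is the observed effect of rivals' status on those log odds. The result is global, since payoffs are not assumed to be bounded or close to any benchmark. The constant does not depend on the discount factor. For a fixed discount factor and under a uniform rank condition, the whole set \eqref{eq:union} therefore shrinks to the standard two-step estimand (Corollary~\ref{cor:standard}).

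We then find the limits of this conclusion in the entry duopoly. The rate in \eqref{eq:intro} cannot be improved (Theorem~\ref{thm:rate}). Some inertia is also necessary. When both firms switch independently at rate $p<1/2$, the absence of competitive effects is locally identified if $p(1-\ln p)<1/2$, and is not if the inequality is reversed (Theorem~\ref{thm:threshold}). The bounds are informative at realistic rates. With switching rates between $0.8$ and $2$ percent, infrequent simultaneous switches, and observed log odds ratios of at most $0.5$, the sign of the competitive effect is identified, and its present value is identified to within a factor of $4/3$ (Proposition~\ref{prop:numerical}).

Our second main result (Theorem~\ref{thm:persistent}) covers the cases that HIK set aside. It concerns entry games with fixed market characteristics and a fixed discount factor, with turnover $p$ after every public history. Signals may depend on the entire past. Equilibria need not be Markov and may differ across markets. Each firm may also have a bounded, geometrically mixing persistent shock, driven by a Markov state that it observes. The law of these shocks is unknown, and they may be correlated across firms. In this whole class, ratios of observed hazards identify the competitive effects up to $O(p\ln(1/p))$.

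The reasoning has two parts. When switching is rare, a firm switches only after a tail draw of its own shock. No signal or threat can make that draw more likely, so there is little for its rivals to learn or to fear. This argument presumes that strategic effects are moderate, because enormous effects could also keep firms in place. The other part of each proof shows that the data rule out enormous effects.

\subsubsection*{Related Literature}

The closest work is HIK, whose solution concept and empirical model we use. It extends the econometrics of Bayes correlated equilibrium \citep{BM16,MR23} to dynamic games. Point identification in \citet{MR23} and HIK rests on covariates with large support, following \citet{Tamer03}. Our argument shares the idea of making a rival's action predictable. It uses lagged actions for that purpose, requires no covariate, and quantifies the error before the limit. The exclusion of rivals' lagged actions is the restriction that \citet{AMag20} use to study non-equilibrium beliefs. \citet{LL26} study what variation in rivals' behavior identifies payoffs when shocks are known to be private.

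Our one-period bound applies the prosecutor's solution of \citet{KG11} to each type of a privately informed receiver, as in the omniscient designer's problem surveyed by \citet{BM19}. Bounding rivals' behavior by dominance follows \citet{AT08}.

The intuition that infrequent moves make within-period details irrelevant underlies continuous-time models \citep{ABBE16} and the protocol invariance theorem of \citet{DE19}. \citet{LW00} show that switching costs can remove equilibria of repeated games. These papers start from assumptions on primitives. We start from the data and bound all payoffs that could have produced them. Finally, \citet{FP12} develop a framework for persistent asymmetric information, \citet{MakR23} characterize outcomes across information structures in multistage games, and \citet{BC23} use instruments to handle serially correlated unobservables. We know of no earlier result that bounds the size of the identified set uniformly over information structures and non-Markov equilibria in terms of observed turnover.

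Section~\ref{sec:theory} presents the model and the one-period bound. Section~\ref{sec:id} studies the Markov correlated equilibrium identified set. Section~\ref{sec:persistent} allows persistent information and non-Markov play. Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the proofs.

\section{Theory}\label{sec:theory}

\subsection{Setup}

There are $I$ players with discount factor $\delta\in[0,1)$. The public state is $x=(w,z)$. Here $z$ is last period's action profile, and $w$ lies in a finite set and has transition probabilities $f(w'\mid a,w)$. Player $i$ chooses $a_i$ from a subset $\mathcal A_i(z_i)\ni z_i$ of a finite set $\mathcal A_i$. It \emph{switches} if $a_i\ne z_i$. We write $\Lambda$ for the standard logistic distribution function and $\logit$ for its inverse.

\begin{assumption}[Baseline model]\label{as:base}\phantom{.}
\begin{enumerate}
\item Player $i$'s flow payoff is $u_i(a,z_i,w)+\varepsilon_i(a_i)$, which does not depend on $z_{-i}$.
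\item The shocks $\varepsilon_i(b)$ are type-I extreme value with mean zero and unit scale. They are independent across actions, players, and periods, and independent of the state.
\item Player $i$ observes at least $x$ and $\varepsilon_i$.
\end{enumerate}
\end{assumption}

\begin{example}[Entry game]\label{ex:entry}
Let $a_i\in\{0,1\}$ indicate that firm $i$ is active, and let $w$ be fixed. Only differences of shocks matter, so we may write the flow payoff as
\[
a_i\bigl[\pi_i(a_{-i})-K_i(1-z_i)+\varepsilon_i\bigr]
\]
with $\varepsilon_i$ standard logistic. The profit function $\pi_i$ and the entry cost $K_i$ are unrestricted. The case $I=2$, which we call the \emph{duopoly}, contains HIK's empirical model for a given market type.
\end{example}

\subsection{Markov Correlated Equilibrium}

A decision rule $\sigma(a\mid x,\varepsilon)$ determines value functions through
\begin{align*}
v_i(a,z_i,w)&=u_i(a,z_i,w)+\delta\sum_{w'}f(w'\mid a,w)V_i(w',a),\\
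V_i(x)&=\E\bigl[v_i(a,z_i,w)+\varepsilon_i(a_i)\mid x\bigr].
\end{align*}
The \emph{gain from switching} to $b$ when rivals play $a_{-i}$ is
\begin{equation}\label{eq:gain}
y_i(b\mid w,z_i,a_{-i})=v_i(b,a_{-i},z_i,w)-v_i(z_i,a_{-i},z_i,w).
\end{equation}
Thus $y_i(b\mid x)$ is the gain at state $x$ when no rival switches. The gain when rivals switch to $a_{-i}$ is the same object at the state $(w,z_i,a_{-i})$. This is where we use the exclusion of $z_{-i}$ from payoffs.

\begin{definition}[HIK]
A decision rule is a \emph{Markov correlated equilibrium} if, for all $i$, $x$, and $b\in\mathcal A_i(z_i)$, almost surely
\[
\E\bigl[y_i(a_i\mid w,z_i,a_{-i})+\varepsilon_i(a_i)-y_i(b\mid w,z_i,a_{-i})-\varepsilon_i(b)\,\big|\,x,\varepsilon_i,a_i\bigr]\ge0 .
\]
\end{definition}

By iterated expectations, any Markov perfect equilibrium with additional within-period signals satisfies these obedience conditions. Conversely, recommended actions can serve as signals. Hence \eqref{eq:union} is the set of payoffs for which some Markov correlated equilibrium generates $\phi$. HIK discretize the shocks, whereas we keep them continuous.

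It is useful to write
\begin{equation}\label{eq:value}
V_i(x)=\sum_{a_{-i}}\phi_{-i}(a_{-i}\mid x)\,v_i(z_i,a_{-i},z_i,w)+\rho_i(x),
\end{equation}
where $\rho_i(x)=\E[y_i(a_i\mid w,z_i,a_{-i})+\varepsilon_i(a_i)-\varepsilon_i(z_i)\mid x]$ is the \emph{rent} from the option to switch today. The marginals of $\phi$ are denoted $\phi_i$ and $\phi_{-i}$.

\subsection{How Far Information Can Move a Choice Probability}

For $r\in(0,1]$ and $\gamma\ge0$, define
\[
g(r)=\int_0^1\min\{1,r/s\}\,ds=r(1-\ln r),\qquad
J(\gamma,r)=\ln\int_0^1e^{\gamma\min\{1,r/s\}}\,ds .
\]
Both are increasing in their arguments. The next lemma concerns a player who chooses $S$ on the basis of an index $y$, a shock $\omega$, and arbitrary information about an event $R$ that changes the stakes by at most $\gamma$.

\begin{lemma}[Persuasion bound]\label{lem:persuasion}
Let a standard logistic variable $\omega$ and an event $S$ be measurable with respect to a $\sigma$-field $\mathcal F$. Let $R$ be an event with $\Pr(R\mid\omega)\le r$ almost surely.
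\begin{enumerate}
\item[(a)] If $y+\omega\ge-\gamma\Pr(R\mid\mathcal F)$ on $S$, then $\logit\Pr(S)\le y+J(\gamma,r)$.
\item[(b)] If $y+\omega\le\gamma\Pr(R\mid\mathcal F)$ off $S$, then $\logit\Pr(S)\ge y-J(\gamma,r)$ and $\Pr(S)\ge\Lambda(y)e^{-\gamma g(r)}$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:J}
J(\gamma,r)\le\gamma g(r)+2r(e^\gamma-1-\gamma).
\end{equation}
\end{lemma}

\subsection{The Duopoly}

In the duopoly, list firm $i$'s own status first and let $j$ be its rival. The gain from being active is $D_i(a_j)-K_i(1-z_i)+\varepsilon_i$, where
\[
D_i(a_j)=\pi_i(a_j)+\delta\bigl[V_i(1,a_j)-V_i(0,a_j)\bigr].
\]
The \emph{flow competitive effect} is $\Delta_i=\pi_i(1)-\pi_i(0)$, and its \emph{present value} is $\gamma_i=D_i(1)-D_i(0)$. The observable counterpart of $\gamma_i$ is the log odds ratio
\[
\hat\gamma_i(z_i)=\logit\phi_i(1\mid z_i,1)-\logit\phi_i(1\mid z_i,0).
\]
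Let $\bar p_i=\Lambda(\max D_i-K_i)$ and $\bar q_i=\Lambda(-\min D_i)$ be the probabilities that entry and exit are undominated. Let $\chi_{z_i}$ be one minus the sum of the rival's observed entry and exit rates when $i$'s status is $z_i$. Finally, let $\nabla\rho_i(z_i)=\rho_i(z_i,1)-\rho_i(z_i,0)$.

\begin{lemma}[Duopoly]\label{lem:duopoly}\phantom{.}
\begin{enumerate}
\item[(a)] In every Markov correlated equilibrium, for either $z_i$,
\begin{equation}\label{eq:duo}
|\gamma_i|-J(|\gamma_i|,\bar p_j)-J(|\gamma_i|,\bar q_j)\le\sgn(\gamma_i)\,\hat\gamma_i(z_i)\le|\gamma_i| ,
\end{equation}
and $\hat\gamma_i(z_i)=0$ if $\gamma_i=0$.
\item[(b)] In every Markov correlated equilibrium, $|\nabla\rho_i(z_i)|\le\max\{\bar p_i,\bar q_i\}|\gamma_i|$ and
\begin{equation}\label{eq:flow}
\Delta_i=(1-\delta\chi_1)\Bigl[\gamma_i+\frac{\delta\,\nabla\rho_i(0)}{1-\delta\chi_0}\Bigr]-\delta\,\nabla\rho_i(1).
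\end{equation}
\item[(c)] Take any numbers $(D_i(0),D_i(1),K_i)_{i=1,2}$ and any decision rule that is obedient for the corresponding gains at all four states. There are profit functions for which this rule is a Markov correlated equilibrium with these $D_i$ and $K_i$.
\end{enumerate}
\end{lemma}

\section{Informationally Robust Identification}\label{sec:id}

\subsection{Setup}

The econometrician knows $\delta$, $f$, and the joint choice probabilities $\phi(a\mid x)$ at every state.

\begin{assumption}[Turnover $p$]\label{as:turnover}
For some $p\in(0,1)$ and $\kappa\ge1$, the following holds at every state. The probability that some player switches is at most $p$. For each $i$ and each feasible $b\ne z_i$, the probability that $i$ switches to $b$ and no rival switches is at least $p/\kappa$.
\end{assumption}

Throughout, $L=\ln(1/p)$. Let $\ell_i(b\mid x)=\ln\phi_i(b\mid x)-\ln\phi_i(z_i\mid x)$ be the observed log odds of switching to $b$, and define
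\[
\widehat\Gamma_i=\max_{w,z_i,b,z_{-i},z'_{-i}}\bigl|\ell_i(b\mid w,z_i,z_{-i})-\ell_i(b\mid w,z_i,z'_{-i})\bigr| .
\]

\subsection{Collapse of the Identified Set}

\begin{theorem}[Inversion under unknown information]\label{thm:main}
There are $p_0>0$ and $C<\infty$, depending only on $\kappa$, $I$, and $\max_i|\mathcal A_i|$, with the following property. Suppose Assumptions~\ref{as:base} and~\ref{as:turnover} hold with $p\le p_0$. Then for all payoffs, all discount factors, and all Markov correlated equilibria that generate $\phi$,
\[
\bigl|y_i(b\mid x)-\ell_i(b\mid x)\bigr|\le C\,\widehat\Gamma_i\,pL
\qquad\text{and}\qquad
\bigl|\rho_i(x)+\ln\phi_i(z_i\mid x)\bigr|\le C\,\widehat\Gamma_i\,p^2L
\]
for every $i$, $x$, and feasible $b$.
\end{theorem}

The theorem says that the logit inversion of \citet{HM93} survives the removal of the informational assumption. The error is proportional to the observed interaction. In particular, if player $i$'s choice probabilities do not depend on its rivals' status, its gains from switching are exactly identified.

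We now pass to payoff parameters. The standard two-step approach replaces $\rho_i(x)$ in \eqref{eq:value} by $-\ln\phi_i(z_i\mid x)$. It solves the resulting linear system for values $\tilde V_i$, forms gains $\tilde y_i$ as in \eqref{eq:gain}, and imposes
\begin{equation}\label{eq:standard}
\sum_{a_{-i}}\phi_{-i}(a_{-i}\mid x)\,\tilde y_i(b\mid w,z_i,a_{-i})-\ell_i(b\mid x)=0\qquad\text{for all }i,x,b.
\end{equation}
If payoffs are affine in an unrestricted vector $\theta$, the left side is $Z\theta-d$, where $Z$ and $d$ are known. Below, $\|\cdot\|$ denotes the maximum norm and the operator norm it induces.

\begin{corollary}[Robustness of the standard estimand]\label{cor:standard}
Under the conditions of Theorem~\ref{thm:main}, suppose that payoffs are affine in $\theta$ and that $Z$ has a left inverse $Z^-$. Let $\hat\theta=Z^-d$. Then
\[
\sup_{\theta\in\Theta_I(\phi)}\|\theta-\hat\theta\|\le C\,\|Z^-\|\,\Bigl(1+\frac{p}{1-\delta}\Bigr)\max_i\widehat\Gamma_i\;pL .
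\]
\end{corollary}

The factor $1+p/(1-\delta)$ stays bounded when $p$ and $1-\delta$ are of the same order. The result thus covers patient firms that expect their rivals to move, and to react, within the relevant horizon. For inference, one can take the union of these bounds over a confidence region for $\phi$ on which the assumptions hold. No search over decision rules is needed.

\subsection{Properties of the Identified Set}

\paragraph{The Rate Is Sharp}
By \eqref{eq:J}, the leading term of \eqref{eq:duo} bounds $|\gamma_i|$ by $|\hat\gamma_i|/(1-g(\bar p_j)-g(\bar q_j))$. The next theorem gives data for which the identified set fills this interval to leading order. No method can therefore improve on the rate in Theorem~\ref{thm:main}.

\begin{theorem}[Sharp rate]\label{thm:rate}
Fix $\gamma^*>0$ and $\delta$ in the duopoly. For all small $p$ there are choice probabilities with $\hat\gamma_1=\gamma^*$ that satisfy Assumption~\ref{as:turnover}, with turnover a fixed multiple of $p$ and a fixed $\kappa$, and have the following property. The identified set for $\gamma_1$
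\begin{itemize}
\item is contained in $[\gamma^*,\ \gamma^*(1+2pL)+Cp]$, and
\item contains $[\gamma^*+Cp,\ \gamma^*(1+2pL)-Cp]$,
\end{itemize}
where $C$ does not depend on $p$. The identified set for $\Delta_1$ has diameter $2(1-\delta)\gamma^*pL+O(p)$.
\end{theorem}

\paragraph{Identification Fails above a Threshold}
When the rival's entry and exit rates equal $p$, the denominator above vanishes at the root $p^*\approx0.187$ of $g(p)=1/2$. This reflects an actual loss of identification.

\begin{theorem}[Turnover threshold]\label{thm:threshold}
In the duopoly, suppose that at every state the two firms switch independently, each with probability $p\in(0,1/2)$. These data are generated by $\Delta_1=\Delta_2=0$.
\begin{enumerate}
\item[(a)] If $p<p^*$, there is $\eta>0$ such that every Markov correlated equilibrium that generates the data with $|\gamma_1|,|\gamma_2|<\eta$ has $\gamma_i=\Delta_i=0$ for both firms.
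\item[(b)] If $p>p^*$, then for every $\gamma$ close enough to zero, of either sign, the data are generated by a Markov correlated equilibrium with $(\gamma_1,\gamma_2)=(\gamma,-\gamma)$ and $\Delta_1=(1-\delta(1-2p)^2)\gamma+O(\gamma^2)$.
\end{enumerate}
\end{theorem}

In part (b), information about the rival's current move exactly offsets what its lagged action would have predicted. The correlations that this creates cancel, because one firm wants to match its rival and the other wants to differ.

\subsection{Numerical Example}

The constant $p_0$ in the proof of Theorem~\ref{thm:main} is conservative. In the duopoly, iterating the inequalities gives explicit bounds at realistic rates.

\begin{proposition}\label{prop:numerical}
In the duopoly, suppose that for both firms and at all four states:
\begin{itemize}
\item the switching probability lies in $[0.008,\,0.02]$;
\item given that the firm switches, its rival switches with probability at most $0.1$;
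\item $|\hat\gamma_i(z_i)|\le0.5$.
\end{itemize}
Then in every Markov correlated equilibrium that generates the data, $\gamma_i$ has the sign of $\hat\gamma_i(z_i)$, and
\[
|\hat\gamma_i(z_i)|\le|\gamma_i|\le\tfrac43|\hat\gamma_i(z_i)| .
\]
If $\delta=0.9$, then $\Delta_i$ has the same sign, and $0.075\,|\gamma_i|\le|\Delta_i|\le0.18\,|\gamma_i|$.
\end{proposition}

The ranges are calibrated to HIK. Read as unconditional frequencies, their summary statistics imply average entry and exit rates between about $0.8$ and $1.8$ percent. Their standard estimates of $\Delta_i/(1-\delta)$ are $0.40$ and $0.24$. We have not re-estimated their model, and rates within their covariate cells need not lie in our range. Their intervals also reflect sampling error, a tolerance in the obedience constraints, and a ten-point approximation of the shocks. The proposition shows that, at such average rates, uncertainty about information need not by itself obscure the sign.

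\section{Persistent Information and Non-Markov Equilibria}\label{sec:persistent}

\subsection{Setup}

We return to the $I$-firm entry game of Example~\ref{ex:entry} and add a persistent shock. Firm $i$'s flow payoff at date $t$ is
\[
a_{it}\bigl[\pi_i(a_{-i,t})-K_i(1-z_{it})+\xi_i(\zeta_{it})+\varepsilon_{it}\bigr].
\]
Each period has four stages.
\begin{enumerate}
\item A latent state $\zeta_t=(\zeta_{1t},\dots,\zeta_{It})$ is drawn from a Markov kernel $Q(\zeta_{t-1},\cdot)$. The initial law of $(\zeta_1,z_1)$ is arbitrary.
\item Standard logistic shocks $\varepsilon_{it}$ are drawn independently of each other and of everything so far.
\item Private signals are drawn from an arbitrary kernel. It may depend on the \emph{complete history}, which consists of all states, shocks, signals, and actions so far.
\item Firms choose actions simultaneously.
\end{enumerate}
Firm $i$ observes all past actions, its own $\zeta_i$ and $\varepsilon_i$, and its own signals, and it has perfect recall. Signals include any private randomization, so strategies may be taken to be pure.

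\begin{assumption}[Persistent shocks]\label{as:persistent}
There are $B<\infty$ and $\nu\in(0,1)$ such that $|\xi_i|\le B$ and, for some law $\mu$, $\|Q^m(\zeta,\cdot)-\mu\|_{TV}\le B\nu^m$ for all $\zeta$ and $m$. The law of $\zeta_{i,t+1}$ given $\zeta_t$ depends only on $\zeta_{it}$.
\end{assumption}

The analyst knows neither $Q$ nor the functions $\xi_i$. The assumption permits privately observed persistent costs, a common unobserved demand shock, and advance news about a firm's own $\xi_i$.

An \emph{equilibrium} is a weak perfect Bayesian equilibrium. At each private history, a firm's continuation strategy is optimal under some belief over the complete histories consistent with it. On the path of play, beliefs are the true conditional distributions. An initial public signal can select both the later signal structure and the equilibrium, so data pooled across these are included.

A \emph{public history} $h=(z_1,\dots,z_t)$ lists the status profiles up to date $t$. Let $\lambda_i(h)$ be the observed probability that firm $i$ switches after $h$.

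\begin{assumption}[Turnover $p$ after every history]\label{as:history}
After every public history of positive probability, some firm switches with probability at most $p$, and each firm switches alone with probability at least $p/\kappa$.
\end{assumption}

If the observed process is Markov, this is Assumption~\ref{as:turnover}. It does not restrict behavior after a deviation.

\subsection{Identification}

Let $\Pi_i=\pi_i/(1-\delta)$, and define
\[
y_i^*(z)=\begin{cases}\Pi_i(z_{-i})-K_i&\text{if }z_i=0,\\ -\Pi_i(z_{-i})&\text{if }z_i=1.\end{cases}
\]
Call a public history \emph{quiet} if it has positive probability and no firm has switched in the last $m=\lceil L/\ln(1/\nu)\rceil$ periods.

\begin{theorem}[Identification across signals and equilibria]\label{thm:persistent}
There are $p_0>0$ and $C<\infty$, depending only on $(I,\kappa,\delta,B,\nu)$, with the following property. Take any $(\pi_i,K_i)_i$, any latent process satisfying Assumption~\ref{as:persistent}, any signal structure, and any equilibrium whose outcome satisfies Assumption~\ref{as:history} with $p\le p_0$. There are constants $c_i(0)$ and $c_i(1)$ such that, at every quiet history $h$ with current status $z$,
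\begin{equation}\label{eq:hazard}
\bigl|\ln\lambda_i(h)-y_i^*(z)-c_i(z_i)\bigr|\le C\,pL .
\end{equation}
If $\xi_i\equiv0$, then \eqref{eq:hazard} holds with $c_i=0$ at every public history of positive probability.
\end{theorem}

For quiet histories $h$ and $h'$ at which firm $i$ is active and faces $z_{-i}$ and $z'_{-i}$, it follows that
\[
\pi_i(z'_{-i})-\pi_i(z_{-i})=(1-\delta)\ln\frac{\lambda_i(h)}{\lambda_i(h')}+O(pL).
\]
Competitive effects are thus read off ratios of exit hazards. Bound \eqref{eq:hazard} is preserved when hazards are averaged over quiet histories with the same status, so a window of $m+2$ consecutive status profiles suffices. Without persistent shocks, $\pi_i$ and $K_i$ themselves are identified at the same rate.

\subsection{Counterfactual}

The same argument bounds predictions for given parameters.

\begin{corollary}[Robust predictions]\label{cor:predictions}
Let $\xi_i\equiv0$ for all $i$, and fix $Y$. There are $p_0$ and $C$, depending only on $(I,\delta,Y)$, with the following property. If $p\le p_0$ and $|y_i^*(z)+L|\le Y$ for all $i$ and $z$, then $|\ln\lambda_i(h)-y_i^*(z)|\le CpL$ at every public history of positive probability, for every signal structure and every equilibrium.
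\end{corollary}

Consider a known, bounded change in entry costs in the model without persistent shocks. By Theorem~\ref{thm:persistent} and Corollary~\ref{cor:predictions}, the data determine the counterfactual hazards up to a relative error $O(pL)$. This is so even if the policy changes what firms know and which equilibrium they play.

\section{Conclusion}\label{sec:conclusion}

In logit dynamic games with slow turnover, the standard assumption that firms learn nothing about their rivals' shocks does little of the identifying work. Removing it changes the identified gains from switching by at most order $p\ln(1/p)$. In entry games with a fixed discount factor, the same order of error covers competitive effects under non-Markov play and bounded, mixing persistent shocks.

The results have clear limits. Identification is approximate at any positive turnover, as Theorem~\ref{thm:rate} shows it must be. The proofs use logit tails, and they require transitory shocks that are independent across players and unforeseen. They also require players to see their own shocks, since otherwise zero payoffs rationalize any data. Theorem~\ref{thm:persistent} excludes permanent unobserved heterogeneity, and its constants depend on $\delta$. Whether any version of it holds when $1-\delta$ is of order $p$ remains open.

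\appendix
\section{Proofs}\label{sec:proofs}

The letter $C$ denotes constants that may change from line to line and depend only on the quantities allowed in the statement. We use two facts about a standard logistic $\omega$. For any $y$ and any event $S$ of probability $P$,
\begin{equation}\label{eq:facts}
\E(y+\omega)^+=\ln(1+e^y),\qquad \E[\omega\one_S]\le H(P)\le P(1-\ln P),
\end{equation}
where $H(P)=-P\ln P-(1-P)\ln(1-P)$. The bound $H(P)$ is attained when $S$ is an upper tail of $\omega$.

\subsection{Proof of Lemma~\ref{lem:persuasion}}
\begin{proof}
Let $t_s=\gamma\min\{1,r/s\}$. For (a), consider a value of $\omega$ with $t=-(y+\omega)>0$. On $S$ we have $\gamma\Pr(R\mid\mathcal F)\ge t$. Hence $\Pr(S\mid\omega)=0$ if $t>\gamma$, and in any case
\[
t\Pr(S\mid\omega)\le\gamma\Pr(R\cap S\mid\omega)\le\gamma r .
\]
So for almost every $\omega$, $\Pr(S\mid\omega)$ is at most the length of $\{s\in(0,1):y+\omega+t_s\ge0\}$. Integrating gives $\Pr(S)\le\int_0^1\Lambda(y+t_s)\,ds$.

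Now $\Lambda(y+t)=e^{y+t}\Lambda(-y-t)$, where $e^t$ increases in $t$ and $\Lambda(-y-t)$ decreases. Chebyshev's integral inequality gives
\[
\Pr(S)\le e^{y+J(\gamma,r)}\int_0^1\Lambda(-y-t_s)\,ds\le e^{y+J(\gamma,r)}\bigl(1-\Pr(S)\bigr).
\]

For (b), apply the same argument to the complement of $S$, with $-y$ and $-\omega$. This gives the first inequality, and also $\Pr(S)\ge\int_0^1\Lambda(y-t_s)\,ds$. The second inequality follows from $\Lambda(y-t)\ge\Lambda(y)e^{-t}$ and Jensen's inequality.

Finally, $e^{\gamma u}\le1+\gamma u+(e^\gamma-1-\gamma)u^2$ for $u\in[0,1]$, and $\int_0^1\min\{1,r/s\}^2ds\le2r$. With $\ln x\le x-1$, this gives \eqref{eq:J}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:duopoly}}
\begin{proof}
(a) Let $R$ be the event that firm $j$ switches. It requires $\varepsilon_j$ to make switching undominated. By independence, $\Pr(R\mid\varepsilon_i)\le r$, where $r=\bar p_j$ if $z_j=0$ and $r=\bar q_j$ if $z_j=1$. The gain from being active is
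\[
y+\varepsilon_i+(1-2z_j)\gamma_i\one_R,\qquad y=D_i(z_j)-K_i(1-z_i).
\]
By Lemma~\ref{lem:persuasion}, $\logit\phi_i(1\mid z)-y$ lies in $[0,J(|\gamma_i|,r)]$ if $(1-2z_j)\gamma_i\ge0$, and in $[-J(|\gamma_i|,r),0]$ otherwise. Subtracting across the two values of $z_j$ proves the claim.

(b) Fix $z_i$, and let $y^-\le y^+=y^-+|\gamma_i|$ be the two possible gains from switching. The rent is at most $\ln(1+e^{y^+})$ by \eqref{eq:facts}. It is at least $\ln(1+e^{y^-})$, because the firm could switch exactly when switching is dominant. These bounds differ by at most $\Lambda(y^+)|\gamma_i|$, which bounds $|\nabla\rho_i(z_i)|$.

Write $U=V_i(0,\cdot)$ and $W=V_i(1,\cdot)$, and let $P_{z_i}$ be the rival's observed transition matrix when $i$'s status is $z_i$. Equation \eqref{eq:value} and the definition of $D_i$ read
\begin{equation}\label{eq:UW}
U=\delta P_0U+\rho_i(0,\cdot),\qquad W=P_1(D_i+\delta U)+\rho_i(1,\cdot),\qquad \pi_i=D_i-\delta(W-U).
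\end{equation}
The matrix $P_{z_i}$ multiplies the difference between the two coordinates of a vector by $\chi_{z_i}$. Taking differences in \eqref{eq:UW} and eliminating $U$ and $W$ gives \eqref{eq:flow}.

(c) The given numbers and decision rule determine $P_0$, $P_1$, and the rents. Define $U$, $W$, and $\pi_i$ successively by \eqref{eq:UW}. Then $(U,W)$ solves \eqref{eq:value}, so it is the value function. The resulting gains are the given ones, so the rule is obedient.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Define $\Gamma_i$ as $\widehat\Gamma_i$ was defined, with $y_i$ in place of $\ell_i$. It is finite.

\emph{Step 1: the data bound $\Gamma_i$.} Fix $i$, $x$, and a feasible $b\ne z_i$. Let $\omega=\varepsilon_i(b)-\varepsilon_i(z_i)$, which is standard logistic. Take $p$ small enough that $(2\kappa+1)p\le1/2$, and choose $t$ with $\Pr(\omega>t)=(2\kappa+1)p$. Then $t\ge L-\ln(4\kappa+2)$.

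The event $E=\{\omega>t,\ a_i=z_i\}$ has probability at least $2\kappa p$. Some rival switches with probability at most $p$. Obedience on $E$, against the deviation to $b$, gives
\[
0\ge\E\bigl[\one_E\bigl(\omega+y_i(b\mid w,z_i,a_{-i})\bigr)\bigr]\ge\bigl(t+y_i(b\mid x)\bigr)\Pr(E)-\Gamma_ip .
\]
Hence, at every state,
\begin{equation}\label{eq:upper}
y_i(b\mid x)\le \bar y_i:=-L+\ln(4\kappa+2)+\frac{\Gamma_i}{2\kappa}.
\end{equation}

Next, obedience on $\{a_i=b\}$, against the deviation to $z_i$, and \eqref{eq:facts} give
\[
\E\bigl[y_i(b\mid w,z_i,a_{-i})\mid a_i=b\bigr]\ge-\E[\omega\mid a_i=b]\ge-1-L-\ln\kappa .
\]
The variable $\bar y_i-y_i(b\mid w,z_i,a_{-i})$ is nonnegative, by \eqref{eq:upper} at the state $(w,z_i,a_{-i})$. Given $a_i=b$, it equals $\bar y_i-y_i(b\mid x)$ with probability at least $1/\kappa$. Therefore
\[
0\le\bar y_i-y_i(b\mid x)\le\kappa(\bar y_i+1+L+\ln\kappa)=\kappa\bigl[1+\ln(4\kappa^2+2\kappa)\bigr]+\frac{\Gamma_i}{2}.
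\]
This holds at every state, so $\Gamma_i$ is at most the right side. Thus $\Gamma_i\le2\kappa[1+\ln(4\kappa^2+2\kappa)]$, and $\bar y_i\le-L+C$.

\emph{Step 2: switching requires a tail shock.} Fix $x$. Let $T_j$ be the event that $\varepsilon_j(b)-\varepsilon_j(z_j)+\bar y_j\ge0$ for some feasible $b\ne z_j$. By obedience and \eqref{eq:upper}, player $j$ switches only on $T_j$. The events $T_j$ are independent, and $\sum_j\Pr(T_j)\le r:=Cp<1$. Let $R=\bigcup_{j\ne i}T_j$. This event is independent of $\varepsilon_i$, and $a_{-i}=z_{-i}$ outside it.

\emph{Step 3: the gains.} Write $y_b=y_i(b\mid x)$, with $y_{z_i}=0$, and let $q_b=e^{y_b}/\sum_{b'}e^{y_{b'}}$. We may assume that there are at least two feasible actions. For any feasible $b$, including $z_i$, define $\omega$ by
\[
\logit q_b+\omega=y_b+\varepsilon_i(b)-\max_{b'\ne b}\{y_{b'}+\varepsilon_i(b')\}.
\]
Then $\omega$ is standard logistic. Let $\mathcal F$ be generated by $(\varepsilon_i,a_i)$.

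A switch by rivals changes the difference between the gains of two actions by at most $2\Gamma_i$. On $\{a_i=b\}$, obedience against the maximizing $b'$ gives $\logit q_b+\omega\ge-2\Gamma_i\Pr(R\mid\mathcal F)$. On $\{a_i\ne b\}$, obedience against $b$ gives $\logit q_b+\omega\le2\Gamma_i\Pr(R\mid\mathcal F)$. Lemma~\ref{lem:persuasion} and the bound on $\Gamma_i$ yield
\begin{equation}\label{eq:logit}
|\logit\phi_i(b\mid x)-\logit q_b|\le J(2\Gamma_i,r)\le C\,\Gamma_i\,pL .
\end{equation}
The function $\ln\Lambda$ is $1$-Lipschitz, and $y_b=\ln q_b-\ln q_{z_i}$. So $|\ell_i(b\mid x)-y_b|\le C\Gamma_ipL$. It follows that $\Gamma_i\le\widehat\Gamma_i+2C\Gamma_ipL$, and hence $\Gamma_i\le2\widehat\Gamma_i$ for small $p$. This proves the first bound.

\emph{Step 4: the rents.} We have $\E\max_b\{y_b+\varepsilon_i(b)-\varepsilon_i(z_i)\}=-\ln q_{z_i}$. Compare the equilibrium rule with the rule that chooses this maximizer. Both switch only on $T_i$. For either rule, replacing $a_{-i}$ by $z_{-i}$ therefore changes the expected rent by at most $\Gamma_i\Pr(T_i\cap R)\le\Gamma_ir^2$. The equilibrium rule is the better one against $a_{-i}$, and the other rule is the better one against $z_{-i}$. Hence $|\rho_i(x)+\ln q_{z_i}|\le\Gamma_ir^2$.

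Both $1-q_{z_i}$ and $1-\phi_i(z_i\mid x)$ are at most $r$, and $(\ln\Lambda)'=1-\Lambda$. So \eqref{eq:logit} gives $|\ln q_{z_i}-\ln\phi_i(z_i\mid x)|\le Cr\Gamma_ipL$. Adding the two estimates proves the second bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:standard}}
\begin{proof}
Take $\theta\in\Theta_I(\phi)$ and an equilibrium that generates $\phi$. Equation \eqref{eq:value} is a contraction in $V_i$ with modulus $\delta$, so Theorem~\ref{thm:main} gives $\|V_i-\tilde V_i\|\le C\widehat\Gamma_ip^2L/(1-\delta)$. Also $|y_i-\tilde y_i|\le2\|V_i-\tilde V_i\|$. The average of $y_i(b\mid w,z_i,\cdot)$ under $\phi_{-i}(\cdot\mid x)$ is within $\Gamma_ip\le2\widehat\Gamma_ip$ of $y_i(b\mid x)$. Together with Theorem~\ref{thm:main}, these bounds give
\[
\|Z\theta-d\|\le C\Bigl(1+\frac p{1-\delta}\Bigr)\max_i\widehat\Gamma_i\,pL .
\]
Finally, $\theta-\hat\theta=Z^-(Z\theta-d)$.
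\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
\emph{The data.} Firm 2 switches with probability $p$ at every state. Let $k(0)=-L$ and $k(1)=L$. Firm 1's log odds of being active are $k(z_1)+\gamma^*z_2$ unconditionally, and $k(z_1)+\gamma^*/2$ given that firm 2 switches. For small $p$ this defines a joint distribution. Each unilateral switch has probability of order $p$, and a joint switch has probability of order $p^2$.

\emph{Outer bound.} Since $\widehat\Gamma_2=0$, Theorem~\ref{thm:main} gives $\gamma_2=0$ and $\bar p_2=\bar q_2=p$. It also gives $\gamma_1=\gamma^*+O(pL)$ and $\bar p_1,\bar q_1=O(p)$. By \eqref{eq:duo} and \eqref{eq:J},
\[
\gamma^*\le\gamma_1\le\gamma^*+2J(\gamma_1,p)\le\gamma^*(1+2pL)+Cp .
\]
Since $\chi_0=\chi_1=1-2p$, Lemma~\ref{lem:duopoly}(b) gives $\Delta_1=(1-\delta)\gamma_1+O(p)$ throughout the identified set. The claim about $\Delta_1$ therefore follows from the claims about $\gamma_1$.

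\emph{Inner bound.} Set $D_2\equiv\ln((1-p)/p)$ and $K_2=2D_2$. Firm 2 plays its dominant action. The event $R$ that it switches has probability $p$ and is independent of $\varepsilon_1$. For $\eta\in[0,\gamma^*pL]$, set
\[
K_1=2L,\qquad D_1(0)=L-\eta,\qquad D_1(1)=L+\gamma^*+\eta,\qquad\gamma=\gamma^*+2\eta .
\]
Let $S$ be the event $a_1\ne z_2$. At each state, firm 1's gain from this action has the form $y+\omega+\gamma\one_R$ with $\omega$ standard logistic. Here $y=k(z_1)-\eta$ if $z_2=0$, and $y=-k(z_1)-\gamma^*-\eta$ if $z_2=1$. In both cases, matching the data means
\begin{equation}\label{eq:match}
\logit\Pr(S)=y+\eta,\qquad\logit\Pr(S\mid R)=y+\gamma/2 .
\end{equation}

Let $t=-(y+\omega)$ and $\alpha\in[0,1]$. Recommend $S$ always if $t\le\gamma p$, and never if $t>\gamma/2$. For intermediate $t$, recommend $S$ on $R$, and off $R$ recommend it with probability
\[
\alpha\,\frac{p(\gamma-t)}{(1-p)t}\le1 .
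\]
The extreme types keep the prior $p$ and obey. An intermediate type assigns $R$ probability at least $t/\gamma$ when recommended $S$, and zero otherwise. So it obeys too.

The second equation in \eqref{eq:match} holds for every $\alpha$. For $t\in[0,\gamma]$ we have $\Lambda'(y+t)=\Lambda'(y)(1+O(t))$, uniformly in $y$. Therefore
\begin{align*}
\Pr(S)-\Lambda(y)&=\int_0^{\gamma p}\Lambda'(y+t)\,dt+\int_{\gamma p}^{\gamma/2}\Bigl(p+\alpha p\,\frac{\gamma-t}{t}\Bigr)\Lambda'(y+t)\,dt\\
&=\Lambda'(y)\bigl(\alpha\gamma pL+O(p)\bigr).
\end{align*}
Since $\Lambda'=\Lambda(1-\Lambda)$, it follows that $\logit\Pr(S)-y=\alpha\gamma^*pL+O(p)$, uniformly in $y$, $\alpha$, and $\eta$. The left side is continuous in $\alpha$. For every $\eta\in[Cp,\ \gamma^*pL-Cp]$, the first equation in \eqref{eq:match} can thus be solved at each state. Lemma~\ref{lem:duopoly}(c) completes the proof.
\end{proof}

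\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
Let $y^\circ=\logit p$. The data are generated by $D_i\equiv-y^\circ$ and $K_i=-2y^\circ$, for which $\Delta_i=0$ by Lemma~\ref{lem:duopoly}(b).

(a) A firm switches whenever switching is dominant, so its smaller gain from switching is at most $y^\circ$. Hence $\bar p_j,\bar q_j\le\Lambda(y^\circ+|\gamma_j|)$. Since $\hat\gamma_i=0$, \eqref{eq:duo} and \eqref{eq:J} give $|\gamma_i|\le2|\gamma_i|(g(p)+O(\eta))$. As $2g(p)<1$, this forces $\gamma_i=0$ for small $\eta$. Then $\Delta_i=0$ by Lemma~\ref{lem:duopoly}(b).

(b) Set $K_i=-2y^\circ$ and $D_i(a_j)=-y^\circ+\gamma_i(a_j-\frac12)$. Let $s_i=1-2z_i$ and $\omega_i=s_i\varepsilon_i$, and let $S_i$ indicate that $i$ switches. Firm $i$'s gain from switching, including its shock, is
\[
y^\circ+\omega_i+s_1s_2\gamma_i\bigl(S_j-\tfrac12\bigr).
\]
Let $c=|\gamma|>0$. At each state the coefficient $s_1s_2\gamma_i$ is $+c$ for one firm, which we call $A$, and $-c$ for the other, $B$. By Lemma~\ref{lem:duopoly}(c), it suffices to find an obedient rule for this one-period game with
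\[
(\E S_A,\ \E S_B,\ \E S_AS_B)=(p,\ p,\ p^2).
\]

Call firm $i$ \emph{marginal} if $|y^\circ+\omega_i|<c/2$. This has probability $\beta=cp(1-p)+O(c^2)$. A non-marginal firm plays its dominant action, which is to switch with conditional probability $r=p+O(c)$. When both firms are marginal, recommend the unique mixed equilibrium of the complete-information game.

Suppose that only $A$ is marginal. It prefers to switch if and only if it assigns probability at least $t=\frac12-(y^\circ+\omega_A)/c$ to a switch by $B$. The density of $t$ on $(0,1)$ is $1+O(c)$. Three rules are obedient:
\begin{enumerate}
\item switch if and only if $t\le r$;
\item switch if and only if $B$ does;
\item switch if $B$ does, and otherwise with probability $\min\{1,\ r(1-t)/((1-r)t)\}$.
\end{enumerate}
Let $m_A$ be the limit, as $c\to0$, of $A$'s switching probability in this event. Let $n_A$ be the limit of the difference between its switching probabilities when $B$ does and does not switch. The three rules give $(m_A,n_A)=(p,0)$, $(p,1)$, and $(g(p),n^*)$ for some $n^*$. Let $\mathcal T$ be the triangle with these vertices.

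If only $B$ is marginal, it prefers to \emph{stay} if and only if it assigns probability at least $\frac12+(y^\circ+\omega_B)/c$ to a switch by $A$. Use the same three rules with $B$'s staying in place of $A$'s switching. This defines $(m_B,n_B)$, which has the same three possible values.

Each of the nine combined rules is obedient conditional on which firms are marginal. Each is therefore obedient. Both firms are marginal with probability $O(c^2)$, and switching is dominant with probability $p-\beta/2+O(c^2)$. So, up to $O(c^2)$,
\begin{gather*}
\E S_A-p=\beta\bigl(m_A-\tfrac12\bigr),\qquad \E S_B-p=\beta\bigl(\tfrac12-m_B\bigr),\\
\E S_AS_B-p^2=\beta p\bigl[m_A-m_B+(1-p)(n_A-n_B)\bigr].
\end{gather*}
After division by $\beta$, the right sides define an affine map of $(m_A,n_A,m_B,n_B)$ onto $\mathbb R^3$. Since $p<\frac12<g(p)$, the triangle $\mathcal T$ has an interior point $(\frac12,n)$. The map sends $(\frac12,n,\frac12,n)$ to zero. Zero is therefore interior to the image of $\mathcal T\times\mathcal T$, which is the convex hull of the nine limit points.

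For small $c$, zero remains in the convex hull of the nine actual points. A mixture of the nine rules then matches $(p,p,p^2)$ exactly. It is obedient, because obedience is linear in the rule when the gains are fixed.

It remains to compute $\Delta_1$. The indicators $S_1$ and $\one\{y^\circ+\omega_1>0\}$ have the same mean and differ only when firm 1 is marginal. Hence $\E[S_1\omega_1]=H(p)+O(c^2)$, and
\[
\rho_1(z)=py^\circ+H(p)+s_1s_2\gamma\,(p^2-p/2)+O(c^2).
\]
Thus $\nabla\rho_1(0)-\nabla\rho_1(1)=2\gamma p(1-2p)+O(c^2)$. Substituting this and $\chi_0=\chi_1=1-2p$ into \eqref{eq:flow} gives the stated formula.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:numerical}}
\begin{proof}
Fix a firm and its own status, and write $c=|\gamma_i|$. Let $y^+$ and $y^-=y^+-c$ be its two gains from switching. Let $P^\pm$ be its switching probability at the state where the gain is $y^\pm$ if the rival stays. Put $\alpha=y^+-\logit P^+$ and $\beta=\logit P^--y^-$. Both are nonnegative by dominance, and
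\begin{equation}\label{eq:n0}
c\le0.5+\alpha+\beta .
\end{equation}

\emph{Initial bounds.} At the state with gain $y^-$, obedience when switching and \eqref{eq:facts} give $y^-+H(P^-)/P^-+0.1c\ge0$. Equivalently, $\beta\le-\ln(1-P^-)/P^-+0.1c$, so $\beta\le1.011+0.1c$. With \eqref{eq:n0},
\begin{equation}\label{eq:n1}
0.9\,c\le1.511+\alpha .
\end{equation}

At the other state, the rent is at most $P^+y^++H(P^+)$. Switching whenever it is undominated earns at least $\ln(1+e^{y^+})-0.02c$. Comparing the two gives
\begin{equation}\label{eq:n2}
\ln(1-P^++P^+e^\alpha)-P^+\alpha\le0.02\,c\le(1.511+\alpha)/45 .
\end{equation}
The left side is concave in $P^+$, convex in $\alpha$, and zero at $\alpha=0$. At $\alpha=2.9$ it exceeds $0.105$ for both $P^+=0.008$ and $P^+=0.02$, while the right side is below $0.099$. So $\alpha<2.9$, and $c<4.91$.

The left side of \eqref{eq:n2} is the Kullback--Leibler divergence $P\ln(P/q)+(1-P)\ln((1-P)/(1-q))$ at $P=P^+$ and $q=\Lambda(y^+)$. It is at most $0.0982$. For $P\le0.02$ and $q\ge0.15$, the divergence is at least its value at $(0.02,0.15)$, which exceeds $0.099$. So $\Lambda(y^+)<0.15$.

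\emph{Iteration.} Suppose that $c\le\bar c$ and $\Lambda(y^+)\le r$ for both firms and both own statuses. Then $\bar p_j,\bar q_j\le r$. Lemma~\ref{lem:persuasion}(b) gives $\Lambda(y^+)\le P^+e^{cg(r)}$, and hence $\alpha\le cg(r)-\ln(1-r)$. Lemma~\ref{lem:persuasion} also gives $\alpha,\beta\le J(c,r)\le c\,\bar J$, where
\[
\bar J=g(r)+2r\,\frac{e^{\bar c}-1-\bar c}{\bar c}.
\]
By \eqref{eq:n1} and \eqref{eq:n0} respectively, each of
\[
\bar c'=\frac{1.511-\ln(1-r)}{0.9-g(r)}\qquad\text{and}\qquad\bar c'=\frac{0.5}{1-2\bar J}
\]
is a valid new bound on $c$ if its denominator is positive. In either case $r'=0.02\,e^{\bar c'g(r)}$ is a valid new bound on $\Lambda(y^+)$. We use the first formula three times and then the second three times, rounding upward:
\begin{center}
\begin{tabular}{lccccccc}
\toprule
Round&0&1&2&3&4&5&6\\
\midrule
$\bar c$&4.91&3.60&2.79&2.23&1.37&0.77&0.68\\
$r$&0.15&0.096&0.049&0.032&0.025&0.022&0.0215\\
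\bottomrule
\end{tabular}
\end{center}
In the last round $2\bar J<0.246$. So \eqref{eq:duo} gives $\frac34|\gamma_i|\le\sgn(\gamma_i)\hat\gamma_i(z_i)\le|\gamma_i|$, which proves the first claim.

For $\delta=0.9$, both $1-\delta\chi_0$ and $1-\delta\chi_1$ lie in $[0.1144,\,0.136]$, and $\delta|\nabla\rho_i(z_i)|\le0.01935\,|\gamma_i|$. By \eqref{eq:flow}, either $\Delta_i=\gamma_i=0$ or $\Delta_i/\gamma_i\in[0.075,\,0.18]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:persistent}}
\begin{proof}
Let $\Xi_{it}=\E[\sum_{k\ge0}\delta^k\xi_i(\zeta_{i,t+k})\mid\zeta_{it}]$. Firm $i$ knows $\Xi_{it}$, and $|\Xi_{it}|\le B/(1-\delta)$. By Assumption~\ref{as:persistent}, conditioning on the complete history gives the same value. Let $s_{it}=1-2z_{it}$ and $\omega_{it}=s_{it}\varepsilon_{it}$, and let $S_{it}$ indicate a switch. Given everything that precedes them, the $\omega_{it}$ are independent and standard logistic. Define
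\[
M=\max_{i,z}|y_i^*(z)|,\qquad\Omega=\max_i(\max\Pi_i-\min\Pi_i)\le2M .
\]

\emph{Step 0: an accounting identity.} Fix a firm $i$, a complete history at date $t$, and a reference profile $z^\circ$ of rivals' statuses. For $\tau\ge t$, let $X_\tau=\Pi_i(z^\circ)+\Xi_{i\tau}+\varepsilon_{i\tau}$. Given the complete history at $\tau$,
\[
X_\tau-\delta\,\E X_{\tau+1}=\pi_i(z^\circ)+\xi_i(\zeta_{i\tau})+\varepsilon_{i\tau}.
\]
Multiply by $\delta^{\tau-t}a_{i\tau}$, sum by parts, and use $a_{i\tau}-z_{i\tau}=s_{i\tau}S_{i\tau}$. Under any strategies, the expected discounted payoff from date $t$ is then $z_{it}X_t+\E\,\Sigma_t(z^\circ)$, where
\begin{multline}\label{eq:identity}
\Sigma_t(z^\circ)=\sum_{\tau\ge t}\delta^{\tau-t}\Bigl[S_{i\tau}\bigl(y_i^*(z_{i\tau},z^\circ)+s_{i\tau}\Xi_{i\tau}+\omega_{i\tau}\bigr)\\
+a_{i\tau}\bigl(\pi_i(a_{-i,\tau})-\pi_i(z^\circ)\bigr)\Bigr].
\end{multline}
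We call the two summands the \emph{switching term} and the \emph{rival term}. The term $z_{it}X_t$ does not depend on the firm's strategy.

Let $h$ be a public history of positive probability with status $z$. Under equilibrium play, Assumption~\ref{as:history} gives $\E[S_{i\tau}\mid h]\le p$ and $\Pr(a_{-i,\tau}\ne z_{-i}\mid h)\le(\tau-t+1)p$. By \eqref{eq:facts}, $\E[S_{i\tau}|\omega_{i\tau}|\mid h]\le CpL$. Hence
\begin{equation}\label{eq:remainder}
\E\bigl[\,|\Sigma_t(z_{-i})|\,\big|\,h\bigr]\le Cp(M+L).
\end{equation}
Every status profile occurs at some such $h$, because unilateral switches have positive probability.

\emph{Step 1: the data bound the parameters.} Let $\eta=\ln L+M/L^2$. We consider four deviations and bound their payoffs under the worst possible reaction of the rivals.

First, let $E=\{\omega_{it}>L-2\ln L\}$, so that $\Pr(E\mid h)\ge pL^2/2$. By \eqref{eq:remainder}, the equilibrium mean of $\Sigma_t(z_{-i})$ given $h$ and $E$ is at most $C(M+L)/L^2\le C\eta$. On $E$, the firm could switch now and never again. By \eqref{eq:identity}, this yields a mean of at least $-\Pi_i(z_{-i})+L-C\eta$ if the firm is active. It yields at least $\min\Pi_i-K_i+L-C\eta$ if the firm is inactive. Therefore
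\begin{equation}\label{eq:lower}
\min\Pi_i\ge L-C\eta,\qquad K_i\ge\min\Pi_i+L-C\eta .
\end{equation}

Second, condition on $h$ and $S_{it}=1$. The mean of $\omega_{it}$ is then at most $L+C$, by \eqref{eq:facts}. Apply \eqref{eq:identity} with $z^\circ=a_{-i,t}$, and apply \eqref{eq:remainder} at the next public history $(h,a_t)$. The mean equilibrium payoff is at most $Cp(M+L)\le C\eta$ for an exiting firm. It is at most $\max\Pi_i-K_i+L+C\eta$ for an entering firm.

An exiting firm could instead remain active forever and obtain at least
\[
\bigl(\pi_i(a_{-i,t})-\min\pi_i\bigr)+\min\Pi_i+\Xi_{it}-\omega_{it}.
\]
The first term is nonnegative, and $a_{-i,t}=z_{-i}$ with conditional probability at least $1/\kappa$. An entering firm could remain inactive forever and obtain zero. So for every $z_{-i}$,
\begin{equation}\label{eq:upper2}
\frac{\pi_i(z_{-i})-\min\pi_i}{\kappa}+\min\Pi_i\le L+C\eta,\qquad K_i\le\max\Pi_i+L+C\eta .
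\end{equation}

By \eqref{eq:lower} and \eqref{eq:upper2}, $|\Pi_i(z_{-i})-L|\le C\eta$ and $|K_i-2L|\le C\eta$. That is, $|y_i^*(z)+L|\le C\eta$ for all $i$ and $z$. In particular, $M\le L+C\ln L+CM/L^2$, so $M\le2L$ for small $p$. We conclude that
\begin{equation}\label{eq:Y}
|y_i^*(z)+L|\le Y\quad\text{for all }i\text{ and }z
\end{equation}
holds with $Y=C\ln L$.

\emph{Step 2: switching requires a tail shock, also off the path.} Assume \eqref{eq:Y} for some $Y\le C\ln L$, so that $\Omega\le2Y$. Consider any private history of firm $i$, with any belief. Under any continuation strategy, each future switching term has mean at most $\E(-L+Y+C+\omega)^+\le Cpe^Y$. If $z^\circ$ minimizes $\Pi_i$, the discounted sum of rival terms lies in $[0,\Omega]$.

Suppose that the firm switches at this history. Comparing its strategy with never switching gives
\[
y_i^*(z_{it},z^\circ)+s_{it}\Xi_{it}+\omega_{it}+Cpe^Y+\Omega\ge0 .
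\]
So at every history, firm $i$ switches only on the event $T_{it}=\{\omega_{it}\ge L-3Y-C\}$. The probabilities of these events, summed over firms, are at most $r:=Cpe^{3Y}$. For small $p$ we have $r<1$.

\emph{Step 3: the hazards.} Fix $h$ of positive probability with status $z$, and a firm $i$. Let $\mathcal F$ be the firm's information at date $t$. Let $R=\bigcup_{j\ne i}T_{jt}$ and $z^\circ=z_{-i}$.

By Step 2, whatever firm $i$ does, rivals switch today only on $R$. In each later period they switch with conditional probability at most $r$. Given $\mathcal F$, the mean discounted sum of rival terms is therefore at most $\Omega\Pr(R\mid\mathcal F)+C\Omega r$ in absolute value, under any continuation strategy.

If the firm switches, compare its strategy with never switching. If it stays, compare its strategy with switching now and never again. With $y=y_i^*(z)+s_{it}\Xi_{it}$ and $\iota=C(1+\Omega)r$, we obtain
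\begin{align*}
y+\iota+\omega_{it}&\ge-2\Omega\Pr(R\mid\mathcal F)&&\text{if }S_{it}=1,\\
y-\iota+\omega_{it}&\le2\Omega\Pr(R\mid\mathcal F)&&\text{if }S_{it}=0.
\end{align*}
Given $(h,\zeta_{it})$, the shock $\omega_{it}$ is standard logistic and independent of $R$. Lemma~\ref{lem:persuasion} yields
\[
\bigl|\logit\Pr(S_{it}=1\mid h,\zeta_{it})-y\bigr|\le\iota+J(2\Omega,r).
\]
This probability is at most $r$, so its logarithm is within $2r$ of its logit. Exponentiating and averaging over $\zeta_{it}$ gives
\begin{equation}\label{eq:fine}
\bigl|\ln\lambda_i(h)-y_i^*(z)-\ln\E[e^{s_{it}\Xi_{it}}\mid h]\bigr|\le C(1+Y)r+J(4Y,r).
\end{equation}

With $Y=C\ln L$, \eqref{eq:J} bounds the right side by $pL^C$, which is below one for small $p$. Assumption~\ref{as:history} gives $|\ln\lambda_i(h)+L|\le\ln\kappa$. Since $\Xi_{it}$ is bounded, \eqref{eq:Y} in fact holds with a constant $Y$. Repeating Steps 2 and 3 with this $Y$ gives $r=Cp$, and the right side of \eqref{eq:fine} becomes at most $CpL$. This proves the claim for $\xi_i\equiv0$.

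\emph{Step 4: quiet histories.} Let $h$ be quiet, and let $h'$ be the public history $m$ periods earlier. The latent chain is exogenous, so the law of $\zeta_t$ given $h'$ is within $B\nu^m\le Bp$ of $\mu$ in total variation. The history $h$ consists of $h'$ and the event that nobody switches for $m$ periods. That event has conditional probability at least $1-mp$, so conditioning on it moves the law by at most $2mp\le CpL$.

The variable $e^{s_{it}\Xi_{it}}$ is bounded above and away from zero. Hence $\ln\E[e^{s_{it}\Xi_{it}}\mid h]$ is within $CpL$ of
\[
c_i(z_i):=\ln\int e^{(1-2z_i)\Xi_i(\zeta_i)}\,d\mu(\zeta).
\]
Together with \eqref{eq:fine}, this proves \eqref{eq:hazard}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:predictions}}
\begin{proof}
The hypothesis is \eqref{eq:Y} with a constant $Y$. The derivation of \eqref{eq:fine} from \eqref{eq:identity} and \eqref{eq:Y} does not use Assumption~\ref{as:history}. With $\Xi_{it}=0$ and $r=Cp$, \eqref{eq:fine} is the claim.
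\end{proof}

\end{document}
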